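\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsthm,amssymb,geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem*{thmR}{Theorem 2R}
\newtheorem*{thmA}{Theorem 2A}
\newtheorem*{thmB}{Theorem 2B}
\newtheorem*{thmC}{Theorem 2C}
\newtheorem*{thmLP}{Theorem 2LP}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Limits of Popularity Bias Alignment Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately, in the worst case, the alignment of item popularity with the top singular vectors of a binary matrix can be estimated from its singular values, degrees and small subgraph counts. If $\sigma_1\ge\gamma\sigma_2$ with $\gamma>1$, subgraphs on at most $2t+2$ vertices leave an uncertainty of exactly $T_{t-1}(\gamma)^{-2}$ in $\cos^2\theta_1$, where $T_{t-1}$ is the Chebyshev polynomial. For the top-$k$ subspace with distinct leading singular values, a linear program in walk counts is asymptotically optimal. In particular, degrees, wedges and butterflies give no worst-case improvement of Lyubinin's linear programming bound. Our examples are connected and exactly cospectral.
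\end{abstract}

\maketitle

\section*{Introduction}

A recommender trained on clicks or purchases tends to favor items that are already popular. One explanation of this \textbf{popularity bias} is spectral. Lin et al.\ \cite{Lin} observed that the popularity vector is nearly parallel to the principal right singular vector of the learned score matrix, and they bounded the angle under a power law. Lyubinin \cite{L} removed the power-law assumption and estimated the angle $\theta_k$ between popularity and the span of the top $k$ right singular vectors of the interaction matrix. These estimates use degrees, singular values and, through Kumar's eigenvalue bound, the numbers of wedges and butterflies in the interaction graph.

Two questions remain. First, the linear programming bound of \cite[Theorem 1LP]{L} is sharp for arbitrary spectral weights, but a binary matrix with known degrees and subgraph counts is much more constrained. Do these constraints improve the bound? Second, \cite{L} proposes a close connection between graph topology and alignment. Which subgraphs carry information about $\theta_k$, and how much?

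Call two binary matrices \emph{$h$-twins} if they have the same degree sequences, the same singular values, and the same number of copies of every subgraph on at most $h$ vertices. An estimate computed from these data has to allow the alignments of both twins. We prove the following.

\begin{enumerate}
\item \textbf{Realization.} Any two finitely supported probability measures on $[0,1]$ with positive mean and the same first $t\ge1$ moments are limits of the spectral measures of connected $(2t+2)$-twins. These twins can also be made to share the homomorphism counts of all connected graphs up to any given size, except for the longer user-to-user paths (Theorem 2R).

\item \textbf{$\Pi_1$-memorization.} Over $(2t+2)$-twins with $\sigma_1\ge\gamma\sigma_2$, $\gamma>1$, the supremum of the difference in $\cos^2\theta_1$ is exactly $T_{t-1}(\gamma)^{-2}$ (Theorem 2A). Without a gap assumption, even subgraphs on almost half of the vertices can fail to separate alignment near $0$ from alignment near $1$ (Theorem 2B).

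\item \textbf{$\Pi_k$-memorization.} As $\sigma_{k+1}/\sigma_k\to0$, subgraphs on $2k+3$ vertices determine $\cos^2\theta_k$ with vanishing error, while those on $2k+2$ vertices can leave almost all of $[0,1]$ open (Theorem 2C). For distinct leading singular values, twins approach both ends of the interval given by a linear program in $t$ walk counts (Theorem 2LP). The case $t=1$ is the bound of \cite{L}.
\end{enumerate}

These are worst-case statements. The matrices of Theorem 2R are very large, and we do not prescribe their degree distributions. Better estimates can hold on restricted classes of matrices.

The estimates that we prove optimal are classical moment bounds \cite{GM}, and the Chebyshev rate is familiar from the Lanczos method. Moment bounds were applied to graph eigenvalues in \cite{PJ,BHHP}. Perturbative bounds on the degree--eigenvector angle in terms of local structure appear in \cite{PV}. Moment matching is a standard source of lower bounds for estimating a spectrum \cite{KV,JMSS}; there the two instances have different spectra. Graphs and block models that agree on a class of homomorphism counts are constructed in \cite{R,DC}. Our contribution is the realization theorem, which moves the singular vectors in a prescribed way while the spectrum, the degrees and the subgraph counts agree exactly. Its proof uses the correspondence between measures and birth--death chains \cite{KM} and Lov\'asz's algebra of graphs \cite{Lo}.

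In \textbf{Preliminaries} we fix notation. \textbf{Limits of memorization estimates} states the results and derives the sharp bounds from the realization theorem. The two constructions are in the \textbf{Appendix}.

\section{Preliminaries}

\subsubsection*{Interaction matrices and alignment (following \cite{L})}
\begin{itemize}
\item We identify a nonzero $Y\in\{0,1\}^{n\times m}$ with a bipartite graph on $n$ users and $m$ items. The all-ones $a\times b$ matrix is $K_{a,b}$.
\item A prime denotes the transpose, $e$ is an all-ones vector, and $1_S$ is the indicator vector of $S$. The popularity vector is $r=Y'e$, and $d_u$ is the degree of user $u$.
\item The singular values are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, and $s_j=\sigma_j^2/\sigma_1^2$. The left and right singular vectors $p_j$, $q_j$ are completed to orthonormal bases.
\item If $\sigma_k>\sigma_{k+1}$, then $\Pi_k$ is the projector onto the span of $q_1,\dots,q_k$, and
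\[
\kappa_k=\cos^2\theta_k=\|\Pi_kr\|^2/\|r\|^2 .
\]
\item $B_S$ is $Y$ with the columns in $S$ deleted.
\end{itemize}

\subsubsection*{Walks and the spectral measure}
Put
\[
w_j=e'(YY')^je,\qquad \nu_Y=\frac1n\sum_{i=1}^n(e'p_i)^2\,\delta_{s_i}.
\]
The \emph{spectral measure} $\nu_Y$ is a probability measure on $[0,1]$ with moments $\mu_j=w_j/(n\sigma_1^{2j})$. Its masses are the variables of the linear program in \cite{L}. Since $r'q_i=\sigma_i\,e'p_i$, the probability measure $d\rho_Y=\mu_1^{-1}x\,d\nu_Y$ satisfies
\begin{equation}\label{eq:rho}
\kappa_k=\rho_Y([s_k,1]),\qquad \int x^j\,d\rho_Y=\frac{w_{j+1}}{w_1\sigma_1^{2j}}.
\end{equation}

\subsubsection*{Motifs and twins}
\begin{itemize}
\item A \emph{motif} $F$ is a bipartite graph with a user side and an item side. Copies and homomorphisms preserve the sides, and $\hom(F,Y)$ is the number of homomorphisms from $F$ to $Y$.
\item For motifs on at most $h$ vertices, the following lists determine one another: subgraph counts, induced subgraph counts, connected subgraph counts, and homomorphism counts of connected motifs. This is the usual M\"obius inversion \cite[Chapter 5]{Lo}.
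\item Two matrices are \emph{$h$-twins} if they agree in these lists, in both degree sequences, and in all singular values. We label their items so that they have the same vector $r$.
\item $P_j$ is the path with $j$ items and $j+1$ users, so $\hom(P_j,Y)=w_j$. Hence $(2t+1)$-twins share $w_0,\dots,w_t$. Wedges and butterflies are shared by $4$-twins.
\end{itemize}

\subsubsection*{Projective planes}
Let $d-1$ be prime and $N=d^2-d+1$. The incidence matrix $R$ of the projective plane of order $d-1$ is $N\times N$ and $d$-regular. With $Q=ee'/N$ it satisfies $R'R=d^2Q+(d-1)(I-Q)$. Let $J=K_{d^2,N}$, and let $\tilde J$ be the $N^2\times N$ matrix formed by stacking $N$ copies of $R$. Then
\begin{equation}\label{eq:J}
J'J=d^2N\,Q,\qquad \tilde J'\tilde J=d^2N\,Q+(d-1)N\,(I-Q).
\end{equation}
So $J$ and $\tilde J$ have the same leading singular value and right singular vector, although their column sums are $d^2$ and $Nd$. Both constructions use this to increase popularity without moving the leading singular vectors.

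\section{Limits of memorization estimates}

\subsection{Realization.}

\begin{thmR}
Let $t,h\ge1$ and $1=x_1>\dots>x_L>0$. Let $\nu_1,\nu_2$ be probability measures on $\{0,x_1,\dots,x_L\}$ with the same moments $\mu_1,\dots,\mu_t$, where $\mu_1>0$. There is a sequence of pairs $(Y_1,Y_2)$ of connected binary matrices such that in every pair:
\begin{enumerate}
\item[(a)] $Y_1$ and $Y_2$ have the same degree sequences and the same singular values;
\item[(b)] $\hom(F,Y_1)=\hom(F,Y_2)$ for every connected motif $F$ on at most $h$ vertices, except possibly the paths $P_j$ with $j>t$;
\item[(c)] the two matrices $B_S$ have the same singular values for every subset $S$ of the $h$ most popular items, with ties suitably broken.
\end{enumerate}
Along the sequence, $s_j\to x_j$ for $j\le L$, $s_{L+1}\to0$, and $\nu_{Y_\ell}\to\nu_\ell$ weakly for $\ell=1,2$. Consequently
\[
\kappa_k(Y_\ell)\to\frac1{\mu_1}\sum_{j\le k}x_j\,\nu_\ell(\{x_j\})\qquad(1\le k\le L).
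\]
\end{thmR}

The proof is in the Appendix. Since $P_{t+1}$ has $2t+3$ vertices, the pairs are $(2t+2)$-twins when $h\ge2t+2$.

\begin{rem*}
Some restriction on $S$ in (c) is necessary. For a connected matrix, the spectra of $Y$ and of all $B_{\{i\}}$ determine the positive vector $q_1$ by the eigenvector--eigenvalue identity \cite{DPTZ}. Together with $r$ they therefore determine $\theta_1$.
\end{rem*}

We will use the following special case twice.

\begin{lem}\label{lem:dd}
Let $t\ge1$ and $1=x_1>\dots>x_{t+1}>0$. Put $c_i=c/\prod_{j\ne i}(x_i-x_j)$, where $c>0$ is chosen so that $\sum_i|c_i|=2$. There is a sequence of connected $(2t+2)$-twins with $s_j\to x_j$ for $j\le t+1$ and
\[
\kappa_k(Y_1)-\kappa_k(Y_2)\to c_1+\dots+c_k\qquad(1\le k\le t).
\]
\end{lem}

\begin{proof}
The signed measure $\sum c_i\delta_{x_i}$ is a multiple of a divided difference, so it annihilates polynomials of degree less than $t$. Its positive and negative parts $\rho_1,\rho_2$ are therefore probability measures with equal moments up to order $t-1$. The measure $(x_{t+1}/x)\,d\rho_\ell$ has mass at most $1$. Complete it to a probability measure $\nu_\ell$ by an atom at $0$. Then $\nu_1,\nu_2$ have equal moments up to order $t$, with $\mu_1=x_{t+1}$, and Theorem 2R applies.
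\end{proof}

\subsection{$\Pi_1$-memorization.}

Let $T_j$ be the Chebyshev polynomial, $T_j(\cos x)=\cos jx$.

\begin{thmA}
Let $\gamma>1$, $t\ge1$ and $h\in\{2t+1,2t+2\}$. Then
\[
\sup\big\{|\kappa_1(Y_1)-\kappa_1(Y_2)|:\ Y_1,Y_2\text{ are $h$-twins with }\sigma_1\ge\gamma\sigma_2\big\}=\frac1{T_{t-1}(\gamma)^2}.
\]
The supremum is the same over connected twins.
\end{thmA}

\begin{proof}
Put $E=\frac12T_{t-1}(\gamma)^{-2}$ and $\varphi(x)=E\,T_{t-1}(2\gamma^2x-1)$. Then $|\varphi|\le E$ on $[0,\gamma^{-2}]$. The identity $T_j(2\gamma^2-1)=2T_j(\gamma)^2-1$ gives $\varphi(1)=1-E$. Hence every $Y$ with $\sigma_1\ge\gamma\sigma_2$ satisfies
\[
\Big|\kappa_1-\int\varphi\,d\rho_Y\Big|\le E.
\]
By \eqref{eq:rho}, the integral depends only on $\sigma_1,w_1,\dots,w_t$. It is thus the same for $(2t+1)$-twins, and the supremum is at most $2E$.

For the converse, let $x_1=1$ and choose $x_2>\dots>x_{t+1}$ in $[0,\gamma^{-2}]$ with $\varphi(x_i)=(-1)^iE$. These are the extremal points of $\varphi$; for $t=1$ any point will do. The function $1_{\{1\}}-\varphi$ equals $(-1)^{i-1}E$ at every $x_i$, and the number $c_i$ of Lemma \ref{lem:dd} has sign $(-1)^{i-1}$. Since $\sum c_i\varphi(x_i)=0$,
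\[
c_1=\sum_ic_i\,\big(1_{\{1\}}-\varphi\big)(x_i)=E\sum_i|c_i|=2E.
\]
Move $x_2,\dots,x_{t+1}$ slightly into the open interval $(0,\gamma^{-2})$. This changes $c_1$ arbitrarily little. Lemma \ref{lem:dd} now gives connected $(2t+2)$-twins that eventually satisfy $s_2<\gamma^{-2}$, and the difference of their alignments tends to $c_1$.
\end{proof}

\begin{rem*}
For $h=4$ the supremum is $1$, however large the gap. So the spectrum, degrees, wedges and butterflies can leave $\theta_1$ essentially undetermined. Counting the five-vertex path $P_2$ lowers the uncertainty to $\gamma^{-2}$. All the other motifs on five or six vertices lower it no further in the worst case.
\end{rem*}

Without a gap assumption there are explicit twins of polynomial size.

\begin{thmB}
For every $d$ with $d-1$ prime there are connected $d^6$-twins $Y_1,Y_2$ on $2d^6+O(d^4)$ vertices with
\[
\kappa_1(Y_1)=1-O(d^{-2}),\qquad\kappa_1(Y_2)=O(d^{-2}).
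\]
\end{thmB}

The proof, given in the Appendix, does not use Theorem 2R.

\subsection{$\Pi_k$-memorization.}

\subsubsection*{Combinatorial threshold.}
When the gap after $\sigma_k$ is large, the required motif size can be found exactly.

\begin{thmC}
Let $k\ge1$.
\begin{enumerate}
\item[(i)] Any $(2k+3)$-twins with $\sigma_k>\sigma_{k+1}$ satisfy $|\kappa_k(Y_1)-\kappa_k(Y_2)|\le k\,\sigma_{k+1}^2/\sigma_k^2$.
\item[(ii)] For every $\varepsilon\in(0,1)$ there are connected $(2k+2)$-twins with $\sigma_{k+1}<\varepsilon\sigma_k$ and $|\kappa_k(Y_1)-\kappa_k(Y_2)|>1-\varepsilon$.
\end{enumerate}
\end{thmC}

\begin{proof}
(i) The polynomial $\varphi(x)=1-\prod_{j\le k}(1-x/s_j)$ equals $1$ at $s_1,\dots,s_k$. On $[0,s_{k+1}]$ it lies between $0$ and $ks_{k+1}/s_k$. Hence
\[
0\le\int\varphi\,d\rho_Y-\kappa_k\le ks_{k+1}/s_k.
\]
The integral depends only on the spectrum and on $w_1,\dots,w_{k+1}$, which the twins share.

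(ii) Apply Lemma \ref{lem:dd} with $t=k$ and $x_i=\xi^{i-1}$. As $\xi\to0$,
\[
\prod_{j\ne i}|x_i-x_j|\sim\xi^{a_i},\qquad a_i=\sum_{j\ne i}\big(\min(i,j)-1\big).
\]
We have $a_{i+1}-a_i=k-i$, so $a_1<\dots<a_k=a_{k+1}$. It follows that $|c_1+\dots+c_k|=|c_{k+1}|\to1$. Since $x_{k+1}/x_k=\xi$, a small enough $\xi$ gives the claim.
\end{proof}

\subsubsection*{Linear programming estimate.}
Fix $k,t\ge1$ and $1=x_1>\dots>x_{k+1}>0$, and put $\Omega=[0,x_{k+1}]\cup\{x_1,\dots,x_k\}$. Let $\mu_1,\dots,\mu_t$, with $\mu_1>0$, be the moments of some probability measure on $\Omega$. Let $\kappa^-$ and $\kappa^+$ be the minimum and the maximum of
\begin{equation}\tag{LP$_t$}
\frac1{\mu_1}\sum_{j\le k}x_j\,\nu(\{x_j\})\qquad\text{subject to}\qquad\int x^i\,d\nu=\mu_i\quad(1\le i\le t),
\end{equation}
over probability measures $\nu$ on $\Omega$.

\begin{thmLP}
Every binary matrix with $s_j=x_j$ for $j\le k+1$ and $w_i/(n\sigma_1^{2i})=\mu_i$ for $1\le i\le t$ satisfies $\kappa^-\le\kappa_k\le\kappa^+$. Conversely, there is a sequence of connected $(2t+2)$-twins for which these data converge to the prescribed values and
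\[
\kappa_k(Y_1)\to\kappa^-,\qquad\kappa_k(Y_2)\to\kappa^+.
\]
For any given $h$, the twins can also be chosen to satisfy (b) and (c) of Theorem 2R.
\end{thmLP}

\begin{proof}
The first assertion holds because $\nu_Y$ is feasible. For the second, $\Omega$ is compact and the objective is the integral of a continuous function on $\Omega$. By Carath\'eodory's theorem, both optima are attained by finitely supported measures. Apply Theorem 2R to these two measures, using the points $x_1,\dots,x_{k+1}$ together with their other nonzero atoms.
\end{proof}

\textbf{Interpretation.} On these matrices, any valid interval for $\kappa_k$ computed from the shared data must contain $[\kappa^-,\kappa^+]$ in the limit.
\begin{itemize}
\item For $t=1$,
\[
\kappa^-=\frac{[\mu_1-x_{k+1}]_+}{\mu_1(1-x_{k+1})},\qquad\kappa^+=1,
\]
which is \cite[Theorem 1LP]{L} with $\sigma_n=0$. That bound remains optimal for connected binary matrices even if one also knows the full spectrum, both degree sequences, the wedge and butterfly counts, and the spectra of $B_S$ for $S$ among a fixed number of most popular items.
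\item The case $\sigma_n>0$ follows by a shift. Giving each user the same number of private items adds a multiple of $I$ to $YY'$. It keeps twins twins, because a connected subgraph of the new graph with an edge is a connected subgraph of the old one with private leaves attached. Since $\sigma_1\to\infty$ in our construction, any relative shift can be approximated. So twins also approach both optima when $[0,x_{k+1}]$ is replaced by $[x_*,x_{k+1}]$ with $0<x_*<\min(x_{k+1},\mu_1)$.
\item By (b), a finite list of homomorphism counts of connected motifs can improve on (LP$_t$) in the worst case only if it contains a path $P_j$ with $j>t$.
\end{itemize}

\section{Appendix}

\subsection{Theorem 2R}

We first build two graphs with approximately the right spectral measures. We then make their invariants equal by adding components with few users and small singular values. Finally we join all components through one new item. To control this last step, we mark its future neighbors from the start.

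\subsubsection*{The ring of marked graphs}
A \emph{marked graph} is a pair $(Y,z)$, where $Y$ has no isolated vertices and $z\in\{0,1\}^n$ marks at least one user in each component. In $K_{a,b}$, and so in $J$, all users are marked. A \emph{marked motif} has a possibly empty set of marked users, which homomorphisms must send to marked users.

The sum of two marked graphs is their disjoint union, and their product is $(Y\otimes\tilde Y,z\otimes\tilde z)$. A product of connected graphs is connected, because $YY'$ and $\tilde Y\tilde Y'$ are primitive matrices. So the integer combinations of isomorphism classes of connected marked graphs form a commutative ring $\mathcal R$ with unit $K_{1,1}$.

Each of the following quantities is additive and multiplicative, and so extends to a ring homomorphism $\mathcal R\to\mathbb Z$:
\begin{itemize}
\item[(S)] $\tr(YY')^j$ and $z'(YY')^jz$, for $j\ge1$;
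\item[(D)] $\sum_ud_u^j$, $\sum_uz_ud_u^j$ and $\sum_ir_i^j$, for $j\ge0$, together with $w_1,\dots,w_t$;
\item[(H)] $\hom(F,\cdot)$, for the connected marked motifs $F$ on at most $h$ vertices other than the unmarked paths $P_j$, $j\ge0$.
\end{itemize}

For $X=\sum c_GG\in\mathcal R$ put
\[
\|X\|=\max\{\sigma_1(G):c_G\ne0\},\qquad|X|=\sum|c_G|\,n(G),
\]
where $n(G)$ is the number of users. Both are submultiplicative, and both are multiplicative on graphs. For a graph $G$, write $X\prec_\delta G$ if $\|X\|^2\le\delta\|G\|^2$ and $|X|\le\delta|G|$. If $\delta\le1$ and $X_i\prec_\delta G_i$ for $i=1,\dots,f$, then expanding the product gives
\begin{equation}\label{eq:prod}
\prod_i(G_i+X_i)-\prod_iG_i\ \prec_{2^f\delta}\ \prod_iG_i.
\end{equation}

The next lemma explains the special role of the paths $P_j$. It fails for them, because $w_j\le n\sigma_1^{2j}$ with equality for regular graphs.

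\begin{lem}\label{lem:erase}
Let $F$ be a connected marked motif other than an unmarked $P_j$, and let $\delta>0$. Let $R$ be a projective plane of sufficiently large prime order, with one marked user. Then there is a marked graph $X_F\prec_\delta R$ with $\hom(F,X_F)=\hom(F,R)$.
\end{lem}

\begin{proof}
Let $F$ have $v$ vertices. For $M\ge1$ build a graph $\Gamma_M$ from $M$ disjoint blocks $K_{M,M}$ as follows. Add an apex user adjacent to all block items and an apex item adjacent to all block users. Give each block user $M^2$ private items, and mark all users. The edges split into four graphs of norm $M$, so
\[
\|\Gamma_M\|\le4M,\qquad|\Gamma_M|=M^2+1.
\]
Write $\beta(M)=\hom(F,\Gamma_M)$ and $y=\hom(F,R)$. We claim that for some $a\in\{v,v+1\}$,
\begin{equation}\label{eq:exp}
y\le2d^a,\qquad\beta(M)\ge M^{a+1}.
\end{equation}

\emph{Case 1: $F$ has a mark or a cycle.} If it has a mark, counting along a spanning tree rooted at that mark gives $y\le d^{v-1}$. A cycle of length $2j\ge4$ has $d^{2j}+(N-1)(d-1)^j\le2d^{2j}$ homomorphisms to $R$. If $F$ contains one, extending vertex by vertex gives $y\le2d^v$. Mapping $F$ into a single block gives $\beta(M)\ge M^{v+1}$. So $a=v$ works.

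\emph{Case 2: $F$ is an unmarked tree.} Here $y=Nd^{v-1}\le d^{v+1}$. As $F$ is not a path $P_j$, at least one of the following holds.
\begin{itemize}
\item $F$ is a single item. Then $\beta(M)\ge M^4\ge M^{v+2}$.
\item $F$ has an item leaf. Map the rest of $F$ into a block and the leaf to a private item. This gives $M\cdot M^{v-1}\cdot M^2$ homomorphisms.
\item $F$ has a vertex of degree at least $3$. Map it to the apex on its side, and choose a block independently for each branch. This gives at least $M^3\cdot M^{v-1}$ homomorphisms.
\end{itemize}
So $a=v+1$ works, and \eqref{eq:exp} is proved.

It remains to reach the value $y$ exactly. Index the blocks and the vertices within a block by residues, and each user's private items by pairs of residues. Reduction modulo $M$ is a homomorphism $\Gamma_{2M}\to\Gamma_M$ with fibers of size at most $16$. Hence $\beta(2M)\le16^v\beta(M)$.

Let $i_0\ge0$ be least with $\beta(2^{i_0+1})>y$. Divide $y$ by $\beta(2^{i_0})$, divide the remainder by $\beta(2^{i_0-1})$, and so on. This gives nonnegative integers with
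\[
y=c+\sum_{i=0}^{i_0}c_i\,\beta(2^i),\qquad c_i<16^v,\quad c<\beta(1).
\]
Put $X_F=cK_{1,1}+\sum c_i\Gamma_{2^i}$, so that $\hom(F,X_F)=y$. If $i_0>0$, then $2^{i_0(a+1)}\le y\le2d^a$. Thus $2^{i_0}=o(d)$, which gives $\|X_F\|=o(d)$ and $|X_F|=O(4^{i_0})=o(d^2)$. Since $\|R\|=d$ and $|R|\sim d^2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem 2R]
\mbox{}

\textbf{Step 0. Rational data.}
By a diagonal argument it is enough to treat a dense set of data. We may assume that the $x_j$ are rational, that both measures have positive rational mass at all $L+1$ points, and that $\nu_\ell(\{1\})=a_\ell^2$ with $a_\ell>0$ rational.

Indeed, first mix both measures with the same small multiple of the uniform measure. If $L\le t$, the moments force $\nu_1=\nu_2$, and we perturb this one measure and the points. If $L>t$, perturb the points, the measure $\nu_1$, and $L-t$ masses of $\nu_2$, including its mass at $1$. The other $t+1$ masses of $\nu_2$ are then determined by an invertible rational Vandermonde system, and they change only slightly.

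Fix a small rational $\delta>0$. The constants in $O(\delta)$ below depend only on $h$.

\textbf{Step 1. Biregular graphs.}
We suppress the index $\ell$ where possible. Let $\omega$ be the symmetric probability measure on $\{0,\pm\sqrt{x_1},\dots,\pm\sqrt{x_L}\}$ whose image under squaring is $\nu_\ell$. Its Jacobi matrix $\mathcal J$ is tridiagonal, is indexed by $0,\dots,2L$, and has spectral measure $\omega$ at coordinate $0$. Its eigenvalues are the $2L+1$ atoms of $\omega$. Its diagonal is zero and its off-diagonal entries $b_1,\dots,b_{2L}$ are positive. Each $b_i^2$ is a ratio of squared norms of monic orthogonal polynomials of $\omega$, so it is rational. Also $b_1^2=\mu_1$.

Let $y>0$ satisfy $\mathcal Jy=y$ and $y_0=1$. Put
\[
\pi_i=y_i^2,\qquad f_i^+=b_{i+1}y_{i+1}/y_i,\qquad f_i^-=b_iy_{i-1}/y_i,
\]
with $f_0^-=f_{2L}^+=0$. Then
\[
f_i^++f_i^-=1,\qquad f_{i-1}^+f_i^-=b_i^2,\qquad\pi_{i-1}f_{i-1}^+=\pi_if_i^-.
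\]
By induction all these numbers are rational, and $\pi_1=1/\mu_1$. The mass of $\omega$ at $1$ is $a_\ell^2/2=1/\sum\pi_i$. The eigenvector $((-1)^iy_i)$ is orthogonal to $y$, so $\sum_{i\text{ even}}\pi_i=a_\ell^{-2}$.

Choose integers $D$, $B$, $A$, in this order and common to both values of $\ell$. We require that $D\ge1/\delta$, that all $Df_i^\pm$ are integers, and that all $B\pi_i$ are integers at least $D$. We take $A$ divisible enough for what follows.

The graph $C_\ell$ has layers $V_0,\dots,V_{2L}$. An even layer has $A\pi_i$ users and an odd layer has $B\pi_i$ items. A user in $V_i$ is adjacent to $Df_i^-$ items of $V_{i-1}$ and $Df_i^+$ items of $V_{i+1}$. Every neighborhood of this form is used by the same even number of users of $V_i$; call these users a \emph{class}. Mark a fraction $\delta a_\ell$ of each class.

All users have degree $D$. Put $D_*=AD/B$ and $\Lambda=DD_*$. By symmetry and edge counting, an item in $V_i$ has $D_*f_i^\pm$ neighbors in $V_{i\pm1}$. So all items have degree $D_*$, and the adjacency matrix acts on the normalized indicators of the layers as $\sqrt\Lambda\,\mathcal J$. In particular,
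\begin{equation}\label{eq:core}
C_\ell C_\ell'e=\Lambda e,\qquad1_{V_0}'(C_\ell C_\ell')^j1_{V_0}=A\Lambda^j\int x^j\,d\nu_\ell.
\end{equation}

The number of common neighbors of two distinct items depends only on their layers, and all entries of $C_\ell'C_\ell$ are even. Hence a zero-sum vector on one item layer is an eigenvector of $C_\ell'C_\ell$, and its eigenvalue is an even integer in $[0,D_*]$. The nonzero squared singular values of $C_\ell$ are therefore $\Lambda x_1,\dots,\Lambda x_L$ and some \emph{extra} even integers $\lambda\le\delta\Lambda$.

Since $C_\ell'z=\delta a_\ell\,C_\ell'e$ and $|C_\ell|=Aa_\ell^{-2}$, we also have
\[
z'(C_\ell C_\ell')^jz=\delta^2A\Lambda^j\qquad(j\ge1),
\]
which does not depend on $\ell$. Put
\[
E_\ell=\sum_\lambda\big(2K_{1,\lambda}-K_{2,\lambda/2}\big),
\]
summing over the extra values with multiplicity. Each summand contributes $\lambda^j$ to $\tr(YY')^j$ and $0$ to $z'(YY')^jz$. Thus
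\begin{equation}\label{eq:S}
C_1-E_1\text{ and }C_2-E_2\text{ agree on (S)},\qquad\|E_\ell\|^2\le\delta\Lambda.
\end{equation}

\textbf{Step 2. Concentrating the users in the first layer.}
From each class of $V_0$ take a fraction $1-\delta$ of the users, all unmarked. Let $\Theta$ be the submatrix of $C_\ell$ formed by their rows. Apart from zero columns, $\Theta$ does not depend on $\ell$, because $|V_0|=A$ and $|V_1|=B/\mu_1$.

Let $d-1$ be a large prime. In the product $C_\ell J$, replace the rows $\Theta\otimes J$ by the unmarked rows $\Theta\otimes\tilde J$, and call the result $H_\ell$. Every item keeps a marked neighbor, so $H_\ell$ is a marked graph. We claim that
\begin{equation}\label{eq:SD}
H_1-C_1J\text{ and }H_2-C_2J\text{ agree on (S) and (D)}.
\end{equation}

The users removed and added, and the old and new degrees of the affected items, do not depend on $\ell$. This settles the degree sums. By \eqref{eq:J},
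\begin{equation}\label{eq:gram}
H_\ell'H_\ell=d^2N\,C_\ell'C_\ell\otimes Q+(d-1)N\,\Theta'\Theta\otimes(I-Q).
\end{equation}
The first term is the Gram matrix of $C_\ell J$. The second acts on an orthogonal subspace, and its nonzero eigenvalues do not depend on $\ell$. This settles the traces. The vector $Y'z$ is the same for $H_\ell$ and $C_\ell J$, and it lies in the range of $I\otimes Q$. So the numbers $z'(YY')^jz$ are unchanged.

For the walk counts, note that $\Theta'e=(1-\delta)C_\ell'1_{V_0}$. The popularity vector of $H_\ell$ is therefore
\[
C_\ell'\big(d^2e+c\,1_{V_0}\big)\otimes e,\qquad c=(1-\delta)(Nd-d^2).
\]
By \eqref{eq:core} and \eqref{eq:gram}, for $j\ge1$,
\begin{equation}\label{eq:walk}
w_j(H_\ell)=(d^2N\Lambda)^j\Big(d^2|C_\ell|+2cA+\frac{c^2A}{d^2}\int x^j\,d\nu_\ell\Big).
\end{equation}
The first term is $w_j(C_\ell J)$, and the other two do not depend on $\ell$ when $j\le t$. This proves \eqref{eq:SD}.

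As $d\to\infty$,
\[
|H_\ell|=d^2|C_\ell|+(1-\delta)A(N^2-d^2)\sim(1-\delta)AN^2.
\]
By \eqref{eq:gram}, $\|H_\ell\|^2=d^2N\Lambda$. For large $d$ the values $s_j(H_\ell)$ are $x_1,\dots,x_L$, followed by numbers at most $\delta$. By \eqref{eq:walk}, the $j$-th moment of $\nu_{H_\ell}$ tends to $(1-\delta)\int x^j\,d\nu_\ell$, uniformly in $j\ge1$. So for large $d$ all moments of $\nu_{H_\ell}$ are within $2\delta$ of those of $\nu_\ell$, and $\frac12\le|H_1|/|H_2|\le2$.

\textbf{Step 3. Equal spectra, degrees and short walks.}
In $\mathcal R$ put
\[
\Psi=(K_{D,1}-D)\prod_{j=1}^t(K_{1,D}-D^j).
\]
Every homomorphism in (D) vanishes on $\Psi$. Indeed, the user degree sums of $K_{D,1}$ equal $D$, the item degree sums of $K_{1,D}$ equal $D$, and $w_j(K_{1,D})=D^j$. The leading term of $\Psi$ is $\Psi_0=K_{D,D^t}$, and $\|\Psi-\Psi_0\|^2\le\|\Psi_0\|^2/D$. Define
\[
W_\ell=(H_\ell-C_\ell J)\Psi_0+(C_\ell-E_\ell)J\Psi.
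\]
By \eqref{eq:SD}, the first summands agree on (S) and (D). The second summands agree on (S) by \eqref{eq:S}, and they vanish on (D). So $W_1$ and $W_2$ agree on (S) and (D).

Rearranging gives
\[
W_\ell-H_\ell\Psi_0=J\big(C_\ell(\Psi-\Psi_0)-E_\ell\Psi\big).
\]
The right side has squared norm at most $\delta\|H_\ell\Psi_0\|^2$. Its size $|\cdot|$ is at most $d^2$ times a number independent of $d$, whereas $|H_\ell|$ grows like $d^4$. We now fix $d$ large enough for Step 2 and for
\[
W_\ell-H_\ell\Psi_0\prec_\delta H_\ell\Psi_0.
\]

\textbf{Step 4. Equal motif counts.}
Take a new projective plane $R$, large enough that Lemma \ref{lem:erase} holds for each of the $f$ motifs in (H). Note that $f\ge1$. We also require that the degree of $R$ is at most $\delta\min(\|R\|^2,|R|)$, which implies $s_2(R)\le\delta$. Put
\[
Z_\ell=W_\ell\prod_F(R-X_F),\qquad G_\ell=H_\ell\Psi_0R^f.
\]
Then $Z_1$ and $Z_2$ agree on (S) and (D), and both vanish on (H). By \eqref{eq:prod},
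\[
Z_\ell=G_\ell+X_\ell^+-X_\ell^-
\]
for some possibly empty graphs $X_\ell^\pm\prec_{O(\delta)}G_\ell$. Adding $X_1^-+X_2^-$ to both $Z_\ell$ turns them into graphs. Let $a$ be twice the largest item degree in these two graphs, and put
\[
U_\ell=G_\ell+X_\ell^++X_{3-\ell}^-+K_{a,1}.
\]
The marked graphs $U_1$ and $U_2$ agree on (S), (D) and (H).

The star $K_{a,1}$ is needed only for (c). In any graph $G$, the largest item degree is at most $\min(\|G\|^2,|G|)$. This degree is multiplicative, and $G_\ell$ has a factor $R$. Since $\|G_1\|=\|G_2\|$ and $\frac12\le|G_1|/|G_2|\le2$, we get $a=O(\delta)\min(\|G_\ell\|^2,|G_\ell|)$. Hence $U_\ell-G_\ell\prec_{O(\delta)}G_\ell$.

The factor $\Psi_0R^f$ is biregular and has $s_2\le\delta$. So $\nu_{G_\ell}=\nu_{H_\ell}$, and the values $s_j(G_\ell)$ are again $x_1,\dots,x_L$, followed by numbers at most $\delta$. For small $\delta$ it follows that
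\begin{equation}\label{eq:U}
s_j(U_\ell)=x_j\ \ (j\le L),\qquad s_{L+1}(U_\ell)=O(\delta),\qquad\sup_j\Big|\int x^j\,d(\nu_{U_\ell}-\nu_\ell)\Big|=O(\delta).
\end{equation}

\textbf{Step 5. Connecting the components.}
Repeat each column of $U_\ell$ a large number $M>h$ of times. This gives $\hat U_\ell=U_\ell K_{1,M}$, and the two graphs still agree on (S), (D) and (H). Append the marking vector as a new column:
\[
Y_\ell=[\,\hat U_\ell\ \ z_\ell\,].
\]
Every component of $\hat U_\ell$ has a marked user, so $Y_\ell$ is connected.

(a) The power sums in (D) determine the degree sequences of the users, the marked users and the items of $\hat U_\ell$. They therefore determine those of $Y_\ell$. For large $x$, the matrix determinant lemma gives
\[
\det(xI-Y_\ell Y_\ell')=\det(xI-\hat U_\ell\hat U_\ell')\Big(1-\sum_{j\ge0}x^{-j-1}z_\ell'(\hat U_\ell\hat U_\ell')^jz_\ell\Big).
\]
The right side is determined by (S) together with $n$ and $z_\ell'z_\ell$, both of which belong to (D).

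(b) Sort the homomorphisms $F\to Y_\ell$ by the set $S$ of items sent to the new item. This gives
\[
\hom(F,Y_\ell)=\sum_S\ \prod_{F_0}\hom(F_0,\hat U_\ell),
\]
where $F_0$ runs over the components of $F-S$, with the neighbors of $S$ marked. If $S\ne\emptyset$, every $F_0$ has a mark because $F$ is connected, so every factor belongs to (H). If $S=\emptyset$, the single factor belongs to (H) or (D) unless $F=P_j$ with $j>t$.

(c) The new item is the most popular one, and the next $M$ are the items of the common component $K_{a,M}$. Deleting at most $h$ of these items changes that component in the same way in both matrices, and possibly removes the new item. The argument for (a) applies again.

Finally, $M^{-1}Y_\ell Y_\ell'=U_\ell U_\ell'+M^{-1}z_\ell z_\ell'$, and the dimension of these matrices does not depend on $M$. So $s_j(Y_\ell)\to s_j(U_\ell)$ and $\nu_{Y_\ell}\to\nu_{U_\ell}$ as $M\to\infty$. Let $\delta\to0$, choosing $M$ large enough for each $\delta$. By \eqref{eq:U}, $s_j\to x_j$ for $j\le L$, $s_{L+1}\to0$, and $\nu_{Y_\ell}\to\nu_\ell$ weakly. The limit of $\kappa_k$ follows from \eqref{eq:rho}, because $\mu_1>0$ and $s_k$, $s_{k+1}$ have different limits.
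\end{proof}

\subsection{Theorem 2B}

Moving a leaf along a long path is a familiar way to preserve small subgraph counts; see \cite{N}. The localization of the Perron vector below is a discrete form of the ``flea on the elephant'' effect \cite{S}. We combine these two ideas with \eqref{eq:J}.

\begin{proof}[Proof of Theorem 2B]
Put $c=d^6$. Take a path $v_1,\dots,v_{2c+3}$ whose two ends are users, and attach a leaf to $v_c$. Join $v_1$ to a set $I_1$ of $N$ new items, and join $v_{2c+3}$ to another such set $I_2$. For $\ell=1,2$, form $Y_\ell$ by adding the rows $\tilde J$ on $I_\ell$ and the rows $J$ on $I_{3-\ell}$. Form $Y_0$ by adding the rows $J$ on both sets. The graphs $Y_1$ and $Y_2$ have $2c+O(d^4)$ vertices.

\textbf{Step 1. $Y_1$ and $Y_2$ are $c$-twins.}
Their degree sequences agree. A connected subgraph on at most $c$ vertices that contains the leaf lies in the path together with the leaf, and this part is common to both graphs. After the leaf is deleted, the graphs are isomorphic by reflection. So all connected subgraph counts up to $c$ vertices agree.

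By \eqref{eq:J}, $Y_\ell'Y_\ell-Y_0'Y_0$ is $(d-1)N$ times the projector onto the zero-sum vectors on $I_\ell$. These vectors lie in the kernel of $Y_0$. Hence $Y_1$ and $Y_2$ have the same singular values. Moreover, $\lambda=\sigma_1(Y_0)$ satisfies $\lambda^2\ge d^2N>(d-1)N$, so all three matrices have the same $q_1$.

\textbf{Step 2. The vector $q_1$ concentrates on $I_1$.}
Let $g>0$ be the Perron vector of the adjacency matrix of $Y_0$. It takes a constant value $g_\ell$ on $I_\ell$. Define
\[
y_0=N,\qquad y_1=\lambda-d^2N/\lambda,\qquad y_{j+1}=\lambda y_j-y_{j-1}.
\]
Solving the eigenvalue equations from the two ends gives
\[
g(v_j)=g_1y_j\quad(1\le j\le c),\qquad g(v_{2c+4-j})=g_2y_j\quad(1\le j\le c+4).
\]
In particular $g(v_c)=g_2y_{c+4}$, so $y_{c+4}>0$.

Put $\psi_j=g_1y_j-g(v_j)$. The value of $g$ at the leaf is $g(v_c)/\lambda$, so $\psi_c=0$ and $\psi_{c+1}=g(v_c)/\lambda$. From there on $\psi$ obeys the same recurrence as $y$, which gives $\psi_{c+4}=(\lambda^2-2)g(v_c)$. Hence
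\[
g_1y_{c+4}>\psi_{c+4}=(\lambda^2-2)\,g_2y_{c+4},
\]
and so $g_2<g_1/(\lambda^2-2)$.

The columns outside $I_1\cup I_2$ form a matrix whose row and column sums are at most $3$. The part of $q_1=Y_0'p_1/\lambda$ on these columns therefore has norm at most $3/\lambda$. Altogether,
\[
\big\|q_1-N^{-1/2}1_{I_1}\big\|=O(d^{-2}).
\]

\textbf{Step 3. Popularity concentrates on $I_\ell$.}
In $Y_\ell$, popularity is $Nd+1$ on $I_\ell$ and $d^2+1$ on $I_{3-\ell}$. It is at most $3$ on the remaining $O(d^6)$ items. The first of these three parts of $r$ has norm of order $d^4$, and the other two have norm $O(d^3)$. So $r/\|r\|$ is within $O(d^{-1})$ of $N^{-1/2}1_{I_\ell}$. Together with Step 2, this gives $\kappa_1(Y_1)=1-O(d^{-2})$ and $\kappa_1(Y_2)=O(d^{-2})$.
\end{proof}

\begin{thebibliography}{BHHP}

\bibitem[BHHP]{BHHP} F. Barreras, M. Hayhoe, H. Hassani, V. M. Preciado. New bounds on the spectral radius of graphs based on the moment problem. arXiv:1911.05169.

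\bibitem[DPTZ]{DPTZ} P. B. Denton, S. J. Parke, T. Tao, X. Zhang. Eigenvectors from eigenvalues: a survey of a basic identity in linear algebra. Bull. Amer. Math. Soc. 59 (2022).

\bibitem[DC]{DC} S. H. Dharmawan, P. Chin. Bounded-order non-identifiability in latent structure block models: the fiber in closed form. arXiv:2611.23547.

\bibitem[GM]{GM} G. H. Golub, G. Meurant. Matrices, Moments and Quadrature with Applications. Princeton University Press, 2010.

\bibitem[JMSS]{JMSS} Y. Jin, C. Musco, A. Sidford, A. V. Singh. Moments, random walks, and limits for spectrum approximation. arXiv:2307.00474.

\bibitem[KM]{KM} S. Karlin, J. McGregor. Random walks. Illinois J. Math. 3 (1959).

\bibitem[KV]{KV} W. Kong, G. Valiant. Spectrum estimation from samples. Ann. Statist. 45 (2017).

\bibitem[Lin+]{Lin} S. Lin, C. Gao, J. Chen, S. Zhou, B. Hu, Y. Feng, C. Chen, C. Wang. How do recommendation models amplify popularity bias? An analysis from the spectral perspective. WSDM 2025, 659--668. arXiv:2404.12008.

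\bibitem[Lo]{Lo} L. Lov\'asz. Large Networks and Graph Limits. American Mathematical Society, 2012.

\bibitem[L]{L} A. Lyubinin. Popularity bias alignment estimates. arXiv:2511.19999.

\bibitem[N]{N} V. N\'ydl. Graph reconstruction from subgraphs. Discrete Math. 235 (2001).

\bibitem[PJ]{PJ} V. M. Preciado, A. Jadbabaie. Moment-based spectral analysis of large-scale networks using local structural information. arXiv:1011.4324.

\bibitem[PV]{PV} S. Puravankara, V. P. Veetil. When is degree enough? Bounds on degree-eigenvector misalignment in assortative structured networks. arXiv:2601.00807.

\bibitem[R]{R} D. E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321.

\bibitem[S]{S} B. Simon. Semiclassical analysis of low lying eigenvalues IV. The flea on the elephant. J. Funct. Anal. 63 (1985).

\end{thebibliography}

\end{document}
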